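# A Short Proof of the Deconvolution Variance Bounds of Blanke, Bosq and Guégan

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the variance bound of Blanke, Bosq and Guégan for the deconvolution estimator of an invariant density. The measurement errors are i.i.d., independent of the system, and have a known, bounded, ordinary smooth density. The proof expands one square and applies Plancherel's identity. It allows any hidden process, needs fewer assumptions, and gives a dependence term that is never larger. The same expansion handles supersmooth errors and small errors.

**Keywords:** Invariant Density, Deconvolution, Kernel Estimator, Non-stationary Process, Dynamical System.

## 1 Introduction

This paper concerns the estimation of the invariant density of a system observed with errors. Let $E$ be a Borel subset of $\mathbb R^d$, and let $\varphi:E\to E$ be a measurable map preserving a probability $\mu$ with density $f$. The states and the observations are

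$$X_t=\varphi(X_{t-1}),\qquad t\ge1, \tag{1.1}$$

$$Y_t=X_t+\varepsilon_t,\qquad t\ge0. \tag{1.2}$$

The law of $X_0$ may differ from $\mu$, so the data need not be stationary.

Blanke, Bosq and Guégan (2003), hereafter BBG, study the deconvolution kernel estimator $\widehat f_n$ with bandwidth $h$. We take as their main theorem the variance bound behind their polynomial deconvolution rates (BBG, Theorem 4.2). For a bounded, ordinary smooth noise density of order $\beta\ge1$ and a suitable kernel, it reads

$$\operatorname{Var}\widehat f_n(x)=O\Big(\frac1{nh^{(2\beta+1)d}}\Big)+O\Big(\frac{c_n}{n^2h^{2\beta d}}\Big), \tag{1.3}$$

where $c_n$ is the dependence coefficient (2.1) below. Their proof estimates five terms, three of which correct for non-stationarity. It also imports from Masry (1991) a bound on the $L^1$ norm of the deconvolution kernel, established under conditions on two derivatives of the characteristic functions.

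Shorter arguments are known for stationary processes. They use the fact that averaging over the noise turns the deconvolution kernel into the ordinary kernel, which goes back to Stefanski and Carroll (1990). The closest to ours is that of van Es, Spreij and van Zanten (2003; 2005, Theorem 4.2). They apply the conditional variance formula, then bound the variance of the noise-free estimator by a mixing inequality. Comte, Dedecker and Taupin (2008, Proposition 4.1) and Butucea and Comte (2009, Proposition 2.2) also obtain dependence terms that do not involve the noise. These results do not contain (1.3). Without stationarity, covariances are centred at the laws of the $X_t$, whereas $c_n$ is centred at $\mu$, and the discrepancy remains to be estimated.

We borrow the conditioning from these works and change the centre. We bound the second moment of $\widehat f_n(x)$ about *the mean it would have if every $X_t$ had law $\mu$*. This moment dominates the variance, and its off-diagonal part is exactly an integral against the signed measure that defines $c_n$. No correction term arises, and the noise-free estimator needs no separate study. Neither Masry's lemma nor a mixing inequality is used. The whole proof of (1.3), with $h^{2d}$ in place of $h^{2\beta d}$, is in Sections 5.1 and 5.2.

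Section 2 states the results for known noise, and Section 3 treats small noise. Section 4 shows that BBG's hypothesis $c_n=o(n^2)$ cannot hold for an exact orbit (1.1). Our proofs do not exploit this defect, and we give a smaller coefficient that repairs it. All proofs are in Section 5. We do not discuss BBG's Proposition 3.1 or their Theorems 5.1 and 5.3.

## 2 Errors-in-variables with known noise

We observe $Y_0,\dots,Y_{n-1}$ from (1.2). The recursion (1.1) is allowed but not required.

**Assumptions A2.1**

(i) $(X_t)$ is an $\mathbb R^d$-valued process, and $\mu$ is a probability with density $f$.

(ii) The $\varepsilon_t$ are i.i.d., and the sequence $(\varepsilon_t)$ is independent of $(X_t)$.

BBG's coefficient is the total variation

$$c_n=|D_n|(\mathbb R^d\times\mathbb R^d),\qquad D_n=\sum_{\substack{0\le i,j\le n-1\\ i\ne j}}\big(P_{(X_i,X_j)}-\mu\otimes\mu\big). \tag{2.1}$$

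Throughout, $0<h\le1$, and $C$ denotes a constant that does not depend on $n$, $h$ or $x$. We write $f\in C_{2,d}(b)$ if $f$ is of class $C^2$ on $\mathbb R^d$ and both $f$ and its second partial derivatives are bounded by $b$.

### 2.1 The estimator

Let $K=\widetilde K\otimes\dots\otimes\widetilde K$, where $\widetilde K$ is a bounded symmetric density on $\mathbb R$ with finite second moment. Denote the characteristic functions of $K$, $\widetilde K$ and $\varepsilon_0$ by $\phi_K$, $\widetilde\phi_K$ and $\phi_\varepsilon$. The following standing conditions of BBG make the estimator well defined.

**Assumptions A2.2**

(i) The components of $\varepsilon_0$ are independent, with a common characteristic function $\widetilde\phi_\varepsilon$ that has no zero.

(ii) The function $\widetilde\phi_K(\cdot)/\widetilde\phi_\varepsilon(\cdot/h)$ is integrable for every $h$.

In particular $\widetilde\phi_K$ is integrable, and we take $\widetilde K$ continuous. The estimator is

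$$\widehat f_n(x)=\frac1{nh^d}\sum_{j=0}^{n-1}W_h\Big(\frac{x-Y_j}{h}\Big),\qquad W_h(z)=\frac1{(2\pi)^d}\int_{\mathbb R^d}e^{-i\langle t,z\rangle}\frac{\phi_K(t)}{\phi_\varepsilon(t/h)}\,dt .$$

The function $W_h$ is bounded, and it is real by Hermitian symmetry. We centre the estimator at

$$m_h(x)=\int_{\mathbb R^d}h^{-d}K\Big(\frac{x-u}{h}\Big)f(u)\,du .$$

### 2.2 A second moment inequality

**Lemma 2.1**

*Assume A2.1. Let $w:\mathbb R^d\to\mathbb R$ be bounded and measurable, and suppose that $k(u)=\mathrm E\,w(u+\varepsilon_0)$ is nonnegative for all $u$. With $m=\int k\,d\mu$, we have*

$$\mathrm E\Big(\frac1n\sum_{i=0}^{n-1}w(Y_i)-m\Big)^2\le\frac{\max_{i<n}\mathrm E\,w(Y_i)^2+m^2}{n}+\frac{c_n\|k\|_\infty^2}{n^2}. \tag{2.2}$$

### 2.3 Ordinary smooth noise

**Assumptions A2.3**

(i) $\varepsilon_0$ has a bounded density $\xi_\varepsilon$.

(ii) For some $A>0$ and $\beta\ge1$, we have $|\widetilde\phi_\varepsilon(t)|\ge A(1+|t|)^{-\beta}$ for all $t$.

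(iii) $\int(1+|t|)^{2\beta}|\widetilde\phi_K(t)|^2dt<\infty$.

These conditions follow from those of BBG's Theorem 4.2. There, (i) is assumed, and so is $\int|t|^{2\beta}|\widetilde\phi_K|^2<\infty$, which gives (iii). Condition (ii) holds because their $|\widetilde\phi_\varepsilon|$ is continuous and positive, and $|t|^\beta|\widetilde\phi_\varepsilon(t)|$ has a positive limit at infinity.

**Theorem 2.1 (main theorem)**

*Under A2.1, A2.2 and A2.3, for all $n\ge1$, $0<h\le1$ and $x\in\mathbb R^d$,*

$$\operatorname{Var}\widehat f_n(x)\le\mathrm E\big(\widehat f_n(x)-m_h(x)\big)^2\le C\Big(\frac1{nh^{(2\beta+1)d}}+\frac{c_n}{n^2h^{2d}}\Big).$$

Since $h^{-2d}\le h^{-2\beta d}$, this contains (1.3). No derivative of a characteristic function is involved. Nor do we use BBG's hypothesis that the $X_t$ have densities $f_t$ with

$$S=\sum_{t\ge0}\|f_t-f\|_\infty<\infty. \tag{2.3}$$

The rates in quadratic mean do not need (2.3) either.

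**Corollary 2.1**

*Assume A2.1, A2.2, A2.3, $f\in C_{2,d}(b)$ and $c_n=o(n^2)$. Put $N=4+(2\beta+1)d$. Then $\mathrm E(\widehat f_n(x)-f(x))^2$ is*

1. *$O(n^{-4/N})$, if $c_n=O(n^{1+d/N})$ and $h=n^{-1/N}$;*
2. *$O\big((c_n/n^2)^{2/(2+\beta d)}\big)$, if $c_n/n^{1+d/N}\to\infty$ and $h=(c_n/n^2)^{1/(4+2\beta d)}$;*
3. *$O\big(n^{-4/N}+(c_n/n^2)^{2/(2+d)}\big)$, if $h=\max\{n^{-1/N},(c_n/n^2)^{1/(4+2d)}\}$.*

Parts 1 and 2 are BBG's Corollary 4.1. Part 3 improves on it when $\beta>1$. We also recover their Theorem 4.1 on the bias.

**Theorem 2.2**

*Under A2.1, A2.2 and (2.3), if $f\in C_{2,d}(b)$, then*

$$|\mathrm E\widehat f_n(x)-f(x)|\le Ch^2+S/n.$$

*In particular, the bias is $O(h^2)$ when $nh^2\to\infty$.*

### 2.4 Supersmooth noise

**Assumptions A2.4**

(i) For some $B,a,\beta>0$ and real $\beta_0$, we have $|\widetilde\phi_\varepsilon(t)|\ge B(1+|t|)^{\beta_0}e^{-a|t|^\beta}$ for all $t$.

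(ii) For some $B',\tau>0$ and $p\ge0$, the function $\widetilde\phi_K$ vanishes outside $[-\tau,\tau]$ and satisfies $|\widetilde\phi_K(t)|\le B'(\tau-|t|)^p$ inside.

BBG's Assumptions A4.4 imply (i) by continuity, and (ii) by Taylor's formula at $\tau$. Put

$$\Lambda_n=n^{-1}h^{2d[(p+1)\beta+\beta_0-1]}e^{2ad(\tau/h)^\beta}.$$

This is their (4.9), where we read the otherwise undefined letter $r$ as $p$.

**Theorem 2.3**

*Under A2.1, A2.2 and A2.4,*

$$\operatorname{Var}\widehat f_n(x)\le\mathrm E\big(\widehat f_n(x)-m_h(x)\big)^2\le C\Big(\Lambda_n+\frac{c_n}{n^2h^{2d}}\Big).$$

As $h^{-2d}\le Cn\Lambda_n$, the right side is $O(\Lambda_n)+O(\Lambda_nc_n/n)$. These are two of the four terms in BBG's Theorem 4.3, which therefore follows.

**Corollary 2.2**

*Assume in addition that $f\in C_{2,d}(b)$ and $c_n=O(n^\theta)$ with $0<\theta<2$. If $0<\theta'<\min(1,2-\theta)$ and $h=\tau(2ad/\theta')^{1/\beta}(\ln n)^{-1/\beta}$, then*

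$$\mathrm E\big(\widehat f_n(x)-f(x)\big)^2=O\big((\ln n)^{-4/\beta}\big).$$

For $\theta\ge1$ this is BBG's Corollary 4.2. For $\theta<1$ we have added the restriction $\theta'<1$. Their deduction also needs a restriction of this kind, since $\Lambda_n\to\infty$ when $\theta'>1$.

## 3 Errors-in-variables with small noise

Now let $d=1$ and $Y_t=X_t+\sigma\varepsilon_t$, where the law of the noise may be unknown. We drop A2.2 and use the ordinary kernel estimator

$$\bar f_n(x)=\frac1{nh}\sum_{i=0}^{n-1}K\Big(\frac{x-Y_i}{h}\Big).$$

**Theorem 3.1**

*Assume A2.1, $\mathrm E\varepsilon_0=0$, $\mathrm E\varepsilon_0^2<\infty$ and $f\in C_{2,1}(b)$. Suppose that the $X_t$ have densities bounded by a common constant $M$. Then, with $C$ independent of $\sigma$,*

$$\mathrm E\big(\bar f_n(x)-f(x)\big)^2\le C\Big(h^4+\sigma^4+\frac1{nh}+\frac{c_n}{n^2h^2}\Big).$$

Under (2.3) one may take $M=b+S$. Let $\sigma=O(h)$ and $c_n=o(n^2)$. If $c_n=O(n^{4/5})$, the choice $h=n^{-1/5}$ gives the rate $n^{-4/5}$. If $c_n/n^{4/5}\to\infty$, the choice $h=(c_n/n^2)^{1/6}$ gives the rate $(c_n/n^2)^{2/3}$. These are the two parts of BBG's Theorem 5.2.

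## 4 Deterministic orbits

This section is not needed for the results above. It is well known that stationary deterministic orbits fail to be absolutely regular; see Comte, Dedecker and Taupin (2008, Section 2.3). The coefficient $c_n$ meets the same obstacle.

**Proposition 4.1**

*If (1.1) holds and $\mu$ has a density, then $c_n=2n(n-1)$.*

Thus bounds in terms of $c_n$ are informative for suitable random hidden processes, but give no rate for an exact orbit. Our proof also works with a smaller coefficient, built from half-lines in the manner of Dedecker and Prieur (2005). Order $\mathbb R^d$ coordinatewise and set

$$g_s(u)=\mathbf 1_{\{u\le s\}}-\mu\{v:v\le s\},\qquad c_n^*=\sup_{s,t\in\mathbb R^d}\Big|\sum_{i\ne j}\mathrm E\,g_s(X_i)g_t(X_j)\Big|,$$

where $0\le i,j\le n-1$. The sum equals $\iint g_s(u)g_t(v)\,dD_n(u,v)$, so $c_n^*\le c_n$.

**Proposition 4.2**

*(a) If $\widetilde K$ is absolutely continuous with integrable derivative, the theorems and corollaries of Sections 2 and 3 hold with $c_n^*$ in place of $c_n$.*

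*(b) Let $r\ge2$ be an integer, let $U_0$ be uniform on $[0,1)$, and let $U_t=rU_{t-1}\bmod1$. For this process and the uniform law $\mu$, we have $c_n^*\le n/(2r-2)$.*

For example, let $\Phi$ be the standard normal distribution function. Then $X_t=\Phi^{-1}(U_t)$ is almost surely an orbit of the form (1.1), with Gaussian invariant density and the same $c_n^*$. With Laplace noise and a Gaussian kernel, Corollary 2.1(1) applied with $c_n^*$ gives a mean square error $O(n^{-4/9})$.

## 5 Proofs

### 5.1 Proof of Lemma 2.1

Expand $\mathrm E\big(\sum_i(w(Y_i)-m)\big)^2$. Since $k$ and $m$ are nonnegative, each diagonal term satisfies

$$\mathrm E\,(w(Y_i)-m)^2=\mathrm E\,w(Y_i)^2-2m\,\mathrm E\,k(X_i)+m^2\le\mathrm E\,w(Y_i)^2+m^2 .$$

Given the process $(X_t)$, the variables $w(Y_i)$ are independent with means $k(X_i)$. The off-diagonal terms therefore add up to

$$R_n=\sum_{i\ne j}\mathrm E\big[(k(X_i)-m)(k(X_j)-m)\big]=\iint(k(u)-m)(k(v)-m)\,dD_n(u,v). \tag{5.1}$$

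The last equality holds because $\int(k-m)\,d\mu=0$. Both $k$ and $m$ lie between $0$ and $\|k\|_\infty$, so $|R_n|\le c_n\|k\|_\infty^2$. Divide by $n^2$. ∎

### 5.2 Proof of Theorem 2.1

The first inequality holds because the variance is the smallest second moment about a constant. For the second, apply Lemma 2.1 to $w(y)=h^{-d}W_h((x-y)/h)$. By Fubini's theorem and Fourier inversion,

$$k(u)=\frac1{(2\pi h)^d}\int e^{-i\langle t,x-u\rangle/h}\,\frac{\mathrm E\,e^{i\langle t,\varepsilon_0\rangle/h}}{\phi_\varepsilon(t/h)}\,\phi_K(t)\,dt=h^{-d}K\Big(\frac{x-u}{h}\Big)\ge0. \tag{5.2}$$

Hence $m=m_h(x)$ and $m^2\le\|k\|_\infty^2=\|K\|_\infty^2h^{-2d}$.

By independence, $Y_i$ has a density bounded by $\|\xi_\varepsilon\|_\infty$. Also, A2.3(ii) and $h\le1$ give $|\widetilde\phi_\varepsilon(t/h)|\ge Ah^\beta(1+|t|)^{-\beta}$. Plancherel's identity and A2.3(iii) then yield

$$\mathrm E\,w(Y_i)^2\le\|\xi_\varepsilon\|_\infty\|w\|_2^2=\|\xi_\varepsilon\|_\infty\bigg(\frac1{2\pi h}\int\Big|\frac{\widetilde\phi_K(t)}{\widetilde\phi_\varepsilon(t/h)}\Big|^2dt\bigg)^d\le Ch^{-(2\beta+1)d}.$$

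Insert these bounds in (2.2), and note that $h^{-2d}\le h^{-(2\beta+1)d}$. ∎

### 5.3 Proofs of Corollary 2.1 and Theorem 2.2

For a centred, square integrable random vector $Z$, Taylor's formula gives

$$|\mathrm Ef(x-Z)-f(x)|\le\tfrac12\,bd\;\mathrm E\|Z\|^2. \tag{5.3}$$

Take $Z=hV$, where $V$ has density $K$. We obtain $|m_h(x)-f(x)|\le Ch^2$, and hence

$$\mathrm E\big(\widehat f_n(x)-f(x)\big)^2\le2\,\mathrm E\big(\widehat f_n(x)-m_h(x)\big)^2+Ch^4. \tag{5.4}$$

By Theorem 2.1, the right side is $O(h^4)$ provided that, for large $n$,

$$n^{-1/N}\le h\le1\qquad\text{and}\qquad c_n/n^2=O(h^{4+2d}).$$

In all three cases $h\to0$, and we have $N-d=4+2\beta d\ge4+2d$.

- In case 1, $h=n^{-1/N}$ and $c_n/n^2=O(n^{-(N-d)/N})=O(h^{N-d})$.
- In case 2, $h^{N-d}=c_n/n^2\ge n^{-(N-d)/N}$ for large $n$.
- In case 3, the conditions hold by the choice of $h$.

This proves Corollary 2.1.

For Theorem 2.2, equation (5.2) and $\int k(u)\,du=1$ give

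$$|\mathrm E\widehat f_n(x)-m_h(x)|=\Big|\frac1n\sum_{i=0}^{n-1}\int k(u)\big(f_i(u)-f(u)\big)du\Big|\le\frac Sn .$$

Add the bound on $|m_h(x)-f(x)|$. ∎

### 5.4 Proofs of Theorem 2.3 and Corollary 2.2

Take $w$ as in Section 5.2, so that (5.2) holds. Since $0\le m\le\|w\|_\infty$, Lemma 2.1 reduces the theorem to the bound $\|w\|_\infty^2\le Cn\Lambda_n$. This estimate goes back to Stefanski (1990), and we include a proof. We have

$$\|w\|_\infty\le\Big(\frac{I_h}{\pi h}\Big)^d,\qquad I_h=\int_0^\tau\Big|\frac{\widetilde\phi_K(t)}{\widetilde\phi_\varepsilon(t/h)}\Big|\,dt.$$

Put $\kappa=\min(1,\beta)\tau^{\beta-1}$. Then $(\tau-s)^\beta\le\tau^\beta-\kappa s$ for $0\le s\le\tau$. This follows from concavity if $\beta\le1$, and from $(\tau-s)^{\beta-1}\le\tau^{\beta-1}$ if $\beta>1$. Substituting $t=\tau-s$ and using A2.4, we get

$$I_h\le Ce^{a(\tau/h)^\beta}\int_0^\tau s^p\Big(1+\frac{\tau-s}{h}\Big)^{-\beta_0}e^{-a\kappa s/h^\beta}ds .$$

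On $[0,\tau/2]$ the middle factor is at most $Ch^{\beta_0}$. This part of the integral is therefore at most

$$Ch^{\beta_0}\int_0^\infty s^pe^{-a\kappa s/h^\beta}ds\le Ch^{\beta_0+(p+1)\beta}.$$

On $[\tau/2,\tau]$ the integrand is at most $Ch^{-|\beta_0|}e^{-a\kappa\tau/(2h^\beta)}$, which is $O(h^q)$ for every $q$. Thus $I_h\le Ch^{\beta_0+(p+1)\beta}e^{a(\tau/h)^\beta}$, and the theorem follows.

With the bandwidth of Corollary 2.2, we have $e^{2ad(\tau/h)^\beta}=n^{\theta'}$. Up to powers of $\ln n$, the two terms in Theorem 2.3 are then $O(n^{\theta'-1})$ and $O(n^{\theta-2})$. Both are $o(h^4)$, and (5.4) concludes the proof. ∎

### 5.5 Proof of Theorem 3.1

Apply Lemma 2.1 to the noise $\sigma\varepsilon_t$ and to $w(y)=h^{-1}K((x-y)/h)$. Then $0\le k\le\|K\|_\infty/h$. The density of $Y_i$ is bounded by $M$, so $\mathrm E\,w(Y_i)^2\le M\|K\|_2^2/h$.

Moreover, $m=\mathrm Ef(x-hV-\sigma\varepsilon_0)$, where $V$ has density $K$ and is independent of $\varepsilon_0$. Hence $m\le b$, and (5.3) gives $|m-f(x)|\le C(h^2+\sigma^2)$. Combine these bounds with (2.2), as in (5.4). ∎

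### 5.6 Proof of Proposition 4.1

Let $G$ be the Borel set of pairs $(u,v)\in E^2$ such that $v=\varphi^l(u)$ or $u=\varphi^l(v)$ for some $l\ge1$. Every $P_{(X_i,X_j)}$ with $i\ne j$ is carried by $G$. Since $\mu$ has no atoms, Fubini's theorem gives $(\mu\otimes\mu)(G)=0$. So $D_n$ is the difference of two mutually singular measures, each of mass $n(n-1)$. ∎

### 5.7 Proof of Proposition 4.2

(a) The coefficient $c_n$ entered the proofs only through the bound $|R_n|\le Cc_nh^{-2d}$ for the sum (5.1). We prove this bound with $c_n^*$, using the representation behind Hoeffding's covariance identity.

The function $\widetilde K$ tends to $0$ at infinity, because $\widetilde K$ and $\widetilde K'$ are integrable. The product function $k$ in (5.2) therefore satisfies

$$k(u)=\int\mathbf 1_{\{u\le s\}}\rho(s)\,ds,\qquad\|\rho\|_1\le\big(\|\widetilde K'\|_1/h\big)^d,$$

with $\rho=(-1)^d\partial_1\cdots\partial_dk$. In Section 5.5, $k$ is an average of translates of such a function, so it has a representation with the same bound. In both cases $k-m=\int g_s\,\rho(s)\,ds$. Fubini's theorem gives

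$$|R_n|\le\|\rho\|_1^2\,c_n^*\le Cc_n^*h^{-2d}.$$

(b) It suffices to consider $s,t\in[0,1]$. For $l\ge1$, stationarity gives

$$\mathrm E\,g_s(U_i)g_t(U_{i+l})=\int_0^s\big(\mathbf 1_{\{r^lu\bmod1\,\le\,t\}}-t\big)\,du .$$

The integrand has period $r^{-l}$. It equals $1-t$ on the first fraction $t$ of each period, and $-t$ on the rest. The integral thus lies between $0$ and $t(1-t)r^{-l}\le r^{-l}/4$. Summing over $i\ne j$,

$$c_n^*\le2n\sum_{l\ge1}\frac{r^{-l}}4=\frac n{2r-2}.\qquad∎$$
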